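# Constrained Markov Decision Processes With Equivalent Invariant Measures: The Average Case Without The Hypothesis Of Doeblin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study constrained average reward Markov decision processes with compact state and action spaces, continuous rewards and costs, and a weakly continuous law of motion. In place of the hypothesis of Doeblin, we assume that every randomized stationary policy has an invariant probability measure and that all such measures have the same null sets. The dual linear program may then have no optimal solution. Nevertheless, there is an essentially unique non-negative discrepancy function whose integral against any ergodic occupation measure is exactly the loss of Lagrangian reward. Also, every closed face of the set of ergodic occupation measures consists of the measures carried by one set of state-action pairs. This characterizes, with no Slater condition, the randomized stationary policies that are constrained optimal from absolutely continuous initial distributions. Both theorems fail if the existence of invariant measures is not assumed.

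**Keywords:** constrained Markov decision processes; average criteria; constrained optimal pair; discrepancy function; complementary slackness.

**AMS subject classifications.** 90C40; 93E20; 60J05

## 1 Introduction And Notation

Kurano, Nakagami and Huang [14], following [13], studied compact constrained Markov decision processes (MDPs) in which the initial distribution and the policy are optimized together. Their description of optimal policies by conserving actions uses two assumptions of different kinds. The hypothesis of Doeblin supplies a bounded solution $v$ of Poisson's equation. Their Condition B2 says only that the invariant measures of stationary policies are equivalent to one measure $\gamma$.

The conserving actions depend on $v$ only through the slack in the optimality equation, which is Mandl's discrepancy function [15]. This suggests a question. *If we keep only the equivalence of invariant measures, so that $v$ need not exist, does the discrepancy function still exist, and does it still determine the optimal policies?*

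The absence of a duality gap is known in considerable generality [10,11,19]. The results known to us that go on to produce conserving actions pass through an optimality equation or inequality. They need recurrence assumptions, bounds on relative discounted values [8,18], or bounds on a dual optimizing sequence [19]. Ortner [16] proved by a direct argument that combinations of optimal policies are optimal in finite irreducible models. Faces of sets of occupation measures are studied for absorbing models in [7]. In optimal transport, Beiglböck, Léonard and Schachermayer [1] observed that dual slacks may converge while the potentials diverge, but that the limit may have a purely finitely additive part.

In this paper we answer the question affirmatively under Condition E below, which requires existence and equivalence of invariant measures for all randomized stationary policies. It follows from the assumptions of [14], and it also holds in models where no policy is irreducible and the optimality equation has no finite Borel solution. Our conclusions concern $\gamma$-almost every state, rather than every state as in [14].

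In Section 2 we derive from Condition E an inequality of Doeblin's form for the invariant measures. In Section 3 this is used to construct the discrepancy function and to identify its zeros by vanishing discount. Section 4 describes the closed faces and the constrained optimal pairs, and Section 5 gives two examples.

We use the model of [14]. The state space $S$ and the action space $A$ are compact metric spaces. The admissible sets $A(x)$ are non-empty, and throughout we assume:

(i). $K=\{(x,a):a\in A(x)\}$ is compact;

(ii). the reward $r$ and the costs $c_1,\dots,c_k$ belong to $C(K)$;

(iii). the law of motion $Q(\cdot|x,a)$ is weakly continuous on $K$.

Let $B(S)$ be the bounded Borel functions on $S$, with the supremum norm. Functions on $S$ are also regarded as functions on $K$. We write $\langle u,\eta\rangle=\int u\,d\eta$ and $Qh(x,a)=\int h(y)Q(dy|x,a)$.

The randomized stationary policies form the set $\Pi_{RS}$ and the deterministic ones form $\Pi_S$. For $\Phi\in\Pi_{RS}$ put
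$$u_\Phi(x)=\int u(x,a)\Phi(da|x),\qquad P_\Phi h=(Qh)_\Phi,\qquad R^\Phi_\theta u=(1-\theta)\sum_{t\ge0}\theta^tP_\Phi^tu_\Phi .$$

For an initial distribution $\nu$ and an arbitrary policy $\pi$, with states $X_t$ and actions $\Delta_t$, let
$$J(\nu,\pi)=\liminf_{T}\frac1T\sum_{t<T}E^\pi_\nu r(X_t,\Delta_t),\qquad I_l(\nu,\pi)=\limsup_{T}\frac1T\sum_{t<T}E^\pi_\nu c_l(X_t,\Delta_t).$$
We consider

**Problem (A):** maximize $J(\nu,\pi)$ subject to $I_l(\nu,\pi)\le\alpha_l$ $(1\le l\le k)$.

We assume that it is feasible and denote its value by $L^*$. A solution is a *constrained optimal pair*.

The set $O(K)$ of *ergodic occupation measures* consists of the probability measures $\mu$ on $K$ whose marginal $\mu_S$ equals $\int Q(\cdot|x,a)\,d\mu$. These are the measures $\nu\otimes\Phi$ with $\nu P_\Phi=\nu$. The set $O(K)$ is convex and weakly compact, and $\langle h-Qh,\mu\rangle=0$ for $h\in B(S)$ and $\mu\in O(K)$. The associated linear programs are
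$$\text{(P): maximize }\langle r,\mu\rangle\ \text{ subject to }\mu\in O(K),\ \langle c_l,\mu\rangle\le\alpha_l\ \ (1\le l\le k);$$
$$\text{(P*): minimize }\rho\ \text{ subject to }\rho+h\ge r(\cdot|\lambda)+Qh,\ \lambda\ge0,\ h\in B(S),$$
where $r(\cdot|\lambda)=r+\sum_l\lambda_l(\alpha_l-c_l)$.

**Lemma 1.1** (*cf.* [14]). (i) $L^*=\max(\mathrm P)$.

(ii) For $g\in C(K)$, $\ \max_{\mu\in O(K)}\langle g,\mu\rangle=\inf_{h\in C(S)}\max_K(g+Qh-h)$.

(iii) If some pair satisfies all constraints strictly (the Slater condition), there is $\lambda^*\ge0$ with $\max_{\mu\in O(K)}\langle r(\cdot|\lambda^*),\mu\rangle=L^*$.

Part (i) holds because weak limit points of expected empirical measures lie in $O(K)$. Part (ii) is the minimax theorem, and (iii) follows from [14, Theorem 2.3].

We also use three selection theorems. Here $N\subset K$ is Borel, with sections $N_x$.

- (S1) If $u$ is bounded and upper semicontinuous (u.s.c.) on $K$, then $\max_a u(x,a)$ is u.s.c. and is attained by some $f\in\Pi_S$ [2, Proposition 7.33].
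- (S2) For any probability $\gamma$ on $S$, some $f\in\Pi_S$ has $f(x)\in N_x$ for $\gamma$-a.e. $x$ with $N_x\ne\emptyset$ [2, Proposition 7.49].
- (S3) For any $\Phi\in\Pi_{RS}$, some $f\in\Pi_S$ has $f(x)\in N_x$ whenever $\Phi(N_x|x)>0$ [3].

## 2 Equivalent Invariant Measures

**Condition E.** There is a probability measure $\gamma$ on $S$ such that:

E1. $\mu_S$ is equivalent to $\gamma$ for every $\mu\in O(K)$;

E2. $P_\Phi$ has an invariant probability measure for every $\Phi\in\Pi_{RS}$.

We first compare this with [14]. The hypothesis of Doeblin there requires a finite measure $\gamma\neq0$, an integer $m$ and $\epsilon>0$ such that $P_\Phi^m(x,D)\le1-\epsilon$ for all $\Phi\in\Pi_{RS}$ and $x\in S$ whenever $\gamma(D)\le\epsilon$. Condition B2 requires the invariant probabilities of each $f\in\Pi_S$ to be equivalent to $\gamma$.

**Lemma 2.1.** The hypothesis of Doeblin and B2 imply Condition E, with $\gamma$ normalized.

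**Proof.** A Doeblin chain has an invariant probability on each non-empty absorbing Borel set [6, Chapter V]. This gives E2.

Let $\nu$ be invariant for $P_\Phi$. Every set of full $\nu$-measure contains a $P_\Phi$-absorbing Borel set $D$ of full $\nu$-measure. By (S3), $D$ is absorbing for some $f\in\Pi_S$, so $\gamma(D^c)=0$ by B2. Hence $\gamma\ll\nu$.

By B2, $\gamma P_f\ll\gamma$ for every $f$, and then (S3) gives $\gamma P_\Phi\ll\gamma$. Thus the absolutely continuous part of $\nu$ is subinvariant, and so invariant because it is finite. The singular part is then invariant too, and it vanishes by the preceding paragraph. □

**From here to the end of Section 4, Condition E is assumed.** For functions on $S$, "a.e." refers to $\gamma$.

If $\nu$ and $\nu'$ are invariant probabilities for $P_\Phi$, then $\nu\wedge\nu'$ is subinvariant and hence invariant. So $(\nu-\nu')^+$ and $(\nu'-\nu)^+$ are invariant and mutually singular, and E1 gives $\nu=\nu'$. We denote this unique, hence ergodic, measure by $\nu_\Phi$, and put $\mu_\Phi=\nu_\Phi\otimes\Phi$. The mean ergodic theorem gives, for $u\in L^1(\mu_\Phi)$,
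$$R_\theta^\Phi u\to\langle u,\mu_\Phi\rangle\quad\text{in $\gamma$-measure as }\theta\uparrow1. \tag{2.1}$$
It also gives $J(\nu,\Phi)=\langle r,\mu_\Phi\rangle$ and $I_l(\nu,\Phi)=\langle c_l,\mu_\Phi\rangle$ for every $\nu\ll\gamma$. Note that $\mu_\Psi\ll\mu_\Phi$ if $\Psi(\cdot|x)\ll\Phi(\cdot|x)$ a.e.

Condition E is purely qualitative, but it has the following uniform consequence. It is in the spirit of the uniform stability theorems for denumerable models [4,9].

**Theorem 2.1.** There is $\epsilon>0$ such that, for all $\mu\in O(K)$,
$$\mu_S(D)\ge\epsilon\quad\text{whenever}\quad\gamma(D)\ge1-\epsilon. \tag{2.2}$$

**Proof.** Otherwise there are policies $\Phi_n$ and sets $D_n$ with $\gamma(D_n)\ge1-2^{-n}$ and $\nu_{\Phi_n}(D_n)<2^{-n}$. Let $p_n=d\nu_{\Phi_n}/d\gamma$. Then $\sum p_n1_{D_n}<\infty$ a.e., and a.e. state lies in all but finitely many $D_n$. Hence $p=\sum p_n$ is finite and positive a.e.

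Put $\Phi=\sum(p_n/p)\Phi_n$. The infinite measure $\eta=p\gamma$ satisfies $\eta P_\Phi=\sum\nu_{\Phi_n}P_{\Phi_n}=\eta$. For each $t>0$, the finite measure $\eta\wedge t\nu_\Phi$ is subinvariant, so it is a multiple of $\nu_\Phi$. Thus $\min(d\eta/d\nu_\Phi,t)$ is a.e. constant for every $t$. The density is finite a.e., so it is a finite constant. This contradicts $\eta(S)=\infty$. □

We fix this $\epsilon$. The next lemma says that bounded functions cannot have a substantial mean upward drift in the limit, provided a downward drift can be almost avoided at every state.

**Lemma 2.2.** Let $\kappa>0$, $s_n\in B(S)$ and $d_n=Qs_n-s_n$. Suppose that there are $f_n\in\Pi_S$ with $d_n(x,f_n(x))\ge-\kappa$ for all $x$. If $\mu\in O(K)$, $d\in L^1(\mu)$ and $\liminf_n d_n\ge d$ $\mu$-a.e., then $\langle d,\mu\rangle\le\kappa/\epsilon$.

**Proof.** Write $\mu=\mu_\Phi$ and suppose that $\langle d,\mu\rangle>b>\kappa/\epsilon$. By (2.1), fix $\theta$ with $\gamma(R^\Phi_\theta d>b)>1-\epsilon$.

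Put $M_n=\{d_n\ge d-\kappa\}$. Let $\Phi_n$ draw $a$ from $\Phi$, keep it if $(x,a)\in M_n$, and use $f_n(x)$ otherwise. Let $W_n\in B(S)$ be the unique solution of
$$W_n=\max_{\Psi\in\{\Phi_n,f_n\}}\big\{(1-\theta)(d_n+\kappa)_\Psi+\theta P_\Psi W_n\big\}.$$
Iteration with $\Psi=f_n$ gives $W_n\ge0$. Choosing a maximizer at each state defines $\Psi_n\in\Pi_{RS}$. Since $\langle d_n,\mu_{\Psi_n}\rangle=0$, integration gives
$$\langle W_n,\nu_{\Psi_n}\rangle=\kappa. \tag{2.3}$$

Now take $\Psi=\Phi_n$ and discard the non-negative contribution of the replaced actions. We get
$$W_n\ge\big(1_{M_n}[(1-\theta)d+\theta QW_n]\big)_\Phi .$$
Let $\tau_n$ be the first $t$ with $(X_t,\Delta_t)\notin M_n$. By iteration,
$$W_n(x)\ge(1-\theta)E_x^\Phi\sum_{t<\tau_n}\theta^td(X_t,\Delta_t)\quad\text{a.e.}$$
Since $1_{M_n}\to1$ $\mu$-a.e., we have $\tau_n\to\infty$ almost surely under $\Phi$ from a.e. initial state. Dominated convergence gives $\liminf W_n\ge R_\theta^\Phi d$ a.e. So $\gamma(W_n>b)>1-\epsilon$ for large $n$. Then (2.2) and (2.3) give $\kappa\ge\epsilon b$, a contradiction. □

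The last lemma of this section is needed because $A$ may be uncountable.

**Lemma 2.3.** Let $\Phi_0,\Phi,\Psi\in\Pi_{RS}$. Suppose that $\operatorname{supp}\Psi(\cdot|x)\subset\operatorname{supp}\Phi(\cdot|x)$ on a Borel set $B_0$ with $\gamma(B_0)>0$. Then there are a compact set $B\subset B_0$, a non-zero measure $\zeta$ on $B$, policies $\Phi_n$ and $\mu'\in O(K)$ such that:

(i). $\Phi_n=\Phi_0$ off $B$, and $\Phi_n(\cdot|x)\ll\Phi(\cdot|x)$ on $B$;

(ii). $\nu_{\Phi_n}(B)\to\zeta(B)$, $\ \mu_{\Phi_n}\to\mu'$ weakly, and $\mu'\ge\zeta\otimes\Psi$.

**Proof.** By Lusin's theorem, choose a compact $B\subset B_0$ with $\gamma(B)>0$ on which $x\mapsto\Psi(\cdot|x)$ is weakly continuous. On $B$, let $\Phi_n$ first draw $a$ from $\Psi(\cdot|x)$, and then draw its action from $\Phi(\cdot|x)$ conditioned on the open ball of radius $1/n$ about $a$. Off $B$ put $\Phi_n=\Phi_0$. Write $\nu_n=\nu_{\Phi_n}$.

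Along a subsequence, $\mu_{\Phi_n}\to\mu'$ and $\nu_n|_B\to\zeta$ weakly. For $0\le u\in C(K)$, the functions $u_{\Phi_n}$ converge uniformly on $B$ to the continuous function $u_\Psi$. Hence $\langle u,\mu'\rangle\ge\langle u_\Psi,\zeta\rangle$.

It remains to show that $\zeta\ne0$. Put $b=\nu_{\Phi_0}(B)/2>0$. By (2.1) and (2.2), there is $\theta$ such that $\langle R_\theta^{\Phi_0}1_B,\nu_n\rangle\ge\epsilon b$ for all $n$. For $0\le h\le1$ we have $\langle P_{\Phi_0}h,\nu_n\rangle\le\langle h,\nu_n\rangle+\nu_n(B)$. Therefore $\langle P^t_{\Phi_0}1_B,\nu_n\rangle\le(t+1)\nu_n(B)$, and summing gives $\nu_n(B)\ge(1-\theta)\epsilon b$. □

## 3 The Discrepancy Function

Fix $g\in C(K)$, normalized by subtracting a constant so that $\max_{O(K)}\langle g,\mu\rangle=0$. Let $\mu^*=\nu^*\otimes\Phi^*$ be a maximizer. Define the loss and the slack by
$$\ell(\mu)=-\langle g,\mu\rangle,\qquad \Gamma h=h-g-Qh .$$
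Then $\langle\Gamma h,\mu\rangle=\ell(\mu)\ge0$ for $h\in B(S)$ and $\mu\in O(K)$.

For $\delta>0$, let $\mathcal H_\delta$ be the convex set of bounded u.s.c. functions $h$ with $\Gamma h\ge-\delta$ on $K$. It is non-empty by Lemma 1.1(ii).

Fatou's lemma bounds the integral of a limit of slacks from above. The difficulty is that mass may be lost in the limit, and the following lemma excludes this.

**Lemma 3.1.** Let $\beta_n\in(0,1)$, $\beta_n\to1$ and $\kappa_n\to0$. Suppose that $u_n\in B(S)$ and $f_n\in\Pi_S$ satisfy:

(a). $u_n(x)\le\kappa_n+(g+\beta_nQu_n)(x,f_n(x))$ for all $x$;

(b). $(1-\beta_n)u_n\to0$ a.e.

If $\mu\in O(K)$, $F\ge0$ is Borel and $\limsup\Gamma u_n\le F$ $\mu$-a.e., then $\ell(\mu)\le\langle F,\mu\rangle$.

**Proof.** We may assume $F\in L^1(\mu)$. Take $\kappa>0$ and $h\in\mathcal H_\kappa$, and put
$$s_n=\max\{u_n-h,\ -\kappa/(1-\beta_n)\},\qquad d_n=Qs_n-s_n.$$
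At a state where the second term is the larger, $d_n\ge0$. At any other state,
$$d_n\ge\Gamma h-\Gamma u_n, \tag{3.1}$$
and (a) gives, at the action $f_n(x)$,
$$\beta_n\Gamma u_n\le\kappa_n+(1-\beta_n)(g-u_n)\le\kappa+\kappa_n+(1-\beta_n)(\|g\|+\|h\|).$$
Hence, for all large $n$, $d_n(x,f_n(x))\ge-3\kappa$ for every $x$.

By (b), at a.e. state (3.1) holds for all large $n$. So $\liminf d_n\ge\Gamma h-F$ $\mu$-a.e. Lemma 2.2 gives $\ell(\mu)-\langle F,\mu\rangle\le3\kappa/\epsilon$, and $\kappa$ is arbitrary. □

**Lemma 3.2.** For each $m\in O(K)$ there is a Borel function $F_m:K\to[0,\infty]$ such that $\langle F_m,\mu\rangle\le\ell(\mu)$ for all $\mu\in O(K)$, with equality if $\mu\ll m$.

**Proof.** We obtain convergent slacks by the strict convexity device of [5, Lemma A1.1]. Put
$$\sigma(\delta)=\inf_{h\in\mathcal H_\delta}\langle e^{-\Gamma h},m\rangle,\qquad \sigma=\lim_{\delta\downarrow0}\sigma(\delta).$$
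The limit exists by monotonicity and is at most 1. Let $\delta_n=4^{-n}$ and $\kappa_n=2^{-n}$. Choose $h_n\in\mathcal H_{\delta_n}$ with $\langle e^{-\Gamma h_n},m\rangle\to\sigma$. Subtracting constants, we may assume $h_n\le0$. Choose $\beta_n\uparrow1$ with $(1-\beta_n)\|h_n\|\to0$.

By (S1) and the contraction principle, there is a bounded u.s.c. solution of
$$u_n=\min\Big\{h_n,\ \max_{a}\,(g+\kappa_n+\beta_nQu_n)\Big\}.$$
It satisfies (a) of Lemma 3.1. Let $D_n=\{u_n<h_n\}$. Since $u_n\le0$, we have $\beta_nQu_n\ge Qu_n$. Consequently, for all admissible actions,
$$\Gamma u_n\ge\kappa_n\ \text{ on }D_n,\qquad \Gamma u_n\ge\Gamma h_n\ \text{ off }D_n. \tag{3.2}$$
In particular $u_n\in\mathcal H_{\delta_n}$, and
$$0=\langle\Gamma u_n,\mu^*\rangle\ge\kappa_n\nu^*(D_n)-\delta_n .$$
Thus $\nu^*(D_n)\le2^{-n}$. So at a.e. state $u_n=h_n$ for all large $n$, which gives (b).

By (3.2), $\langle e^{-\Gamma u_n},m\rangle\le\langle e^{-\Gamma h_n},m\rangle+m_S(D_n)$, and the right side tends to $\sigma$. For $i,j\ge n$ we have $(u_i+u_j)/2\in\mathcal H_{\delta_n}$, so
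$$\int\big(e^{-\Gamma u_i/2}-e^{-\Gamma u_j/2}\big)^2dm\le\langle e^{-\Gamma u_i},m\rangle+\langle e^{-\Gamma u_j},m\rangle-2\sigma(\delta_n).$$
Hence $e^{-\Gamma u_n/2}$ is Cauchy in $L^2(m)$. Pass to a subsequence along which $\Gamma u_n$ converges $m$-a.e. in $[0,\infty]$, and define $F_m=\liminf\Gamma u_n$ everywhere on $K$. Fatou's lemma gives the inequality for all $\mu$. Lemma 3.1 gives the reverse inequality for $\mu\ll m$. □

**Lemma 3.3.** Let $\mu^*\ll m\in O(K)$. Let $F,F'\ge0$ be Borel functions that vanish $\mu^*$-a.e. and satisfy
$$\langle F',\mu\rangle\le\ell(\mu)\le\langle F,\mu\rangle\quad\text{for all }\mu\in O(K)\text{ with }\mu\ll m .$$
Then $F'\le F$ $m$-a.e.

**Proof.** Write $m=\mu_\Phi$. Let $\Psi$ draw $a$ from $\Phi$, keep it if $F'(x,a)>F(x,a)$, and otherwise draw again from $\Phi^*$. Then $\mu_\Psi\ll m$, and $F'\ge F$ $\mu_\Psi$-a.e. Since $\langle F',\mu_\Psi\rangle$ is finite and at most $\langle F,\mu_\Psi\rangle$, the set $\{F'>F\}$ is $\mu_\Psi$-null. By E1 it is $m$-null. □

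We can now prove the main theorem.

**Theorem 3.1.** Under Condition E, there is a Borel function $G:K\to[0,\infty]$, lower semicontinuous in $a$, such that
$$\ell(\mu)=\langle G,\mu\rangle\quad\text{for every }\mu\in O(K). \tag{3.3}$$
For a.e. $x$ we have $\min_aG(x,a)=0$. Any other non-negative Borel function satisfying (3.3) agrees with $G$ on all of $\{x\}\times A(x)$, for a.e. $x$.

**Proof.** Consider measures $m=\mu_\Phi$ with $\mu^*\ll m$. If $m\ll m'$, Lemma 3.3 gives $F_m=F_{m'}$ $m$-a.e.

For rational $q>0$, let $A_q^m(x)$ be the support, possibly empty, of the restriction of $\Phi(\cdot|x)$ to $\{a:F_m(x,a)<q\}$. For $Y$ in a fixed countable base of $A$, put
$$Z(m,Y,q)=\{x:\Phi(\{a\in Y:F_m(x,a)<q\}|x)>0\}.$$
These Borel sets determine $A^m_q$, since $Z(m,Y,q)=\{x:A_q^m(x)\cap Y\neq\emptyset\}$. Up to null sets they increase when $m$ increases in the order $\ll$.

The set $O(K)$ is closed under countable convex combinations. Hence some $m_0$ maximizes all the countably many numbers $\gamma(Z(m,Y,q))$ at once. For $m_0\ll m$ it follows that $A_q^m(x)=A_q^{m_0}(x)$ for all $q$, at a.e. $x$. Define
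$$G(x,a)=\inf\{q:a\in A_q^{m_0}(x)\},\qquad\inf\emptyset=\infty .$$
The sets $A_q^{m_0}(x)$ are closed, increase with $q$, and have Borel graphs. So $G$ is Borel and lower semicontinuous in $a$.

We claim that $G=F_m$ $m$-a.e. whenever $m_0\ll m=\mu_\Phi$. For each $q$, $m$-almost every pair with $F_m<q$ has $a\in A^m_q(x)$. Hence $G\le F_m$ $m$-a.e.

Suppose that $N=\{G<q<F_m\}$ has positive $m$-measure for some rational $q$. Let $B_0$ be a Borel set of positive $\gamma$-measure on which $\Phi(N_x|x)>0$ and $A_q^m(x)=A_q^{m_0}(x)$. On $B_0$, let $\Psi$ be $\Phi$ conditioned on $N_x$, and let $\Phi'$ be $\Phi$ conditioned on $\{F_m<q\}$. Since $\emptyset\ne N_x\subset A_q^m(x)$, the kernel $\Phi'$ is well defined and
$$\operatorname{supp}\Psi(\cdot|x)\subset A^m_q(x)=\operatorname{supp}\Phi'(\cdot|x).$$
Extend both kernels by $\Phi$ off $B_0$, and apply Lemma 2.3 to $\Phi^*,\Phi',\Psi$.

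The resulting policies satisfy $\mu_{\Phi_n}\ll m$, and $F_m=0$ $\mu^*$-a.e. Therefore
$$\ell(\mu_{\Phi_n})=\langle F_m,\mu_{\Phi_n}\rangle\le q\,\nu_{\Phi_n}(B).$$
Passing to the limit, and using the inequality of Lemma 3.2 for $\mu'$, we obtain
$$\ell(\mu')\le q\,\zeta(B)<\langle F_m,\zeta\otimes\Psi\rangle\le\langle F_m,\mu'\rangle\le\ell(\mu').$$
This contradiction proves the claim. Taking $m=(m_0+\mu)/2$ gives (3.3).

Since $\langle G,\mu^*\rangle=0$, we have $\min_aG(x,a)=0$ a.e. Finally, let $G'$ also satisfy (3.3). Lemma 3.3 with $m=(\mu^*+\mu_f)/2$ gives $G=G'$ $\mu_f$-a.e. for each $f\in\Pi_S$. Apply (S2) to $\{G\ne G'\}$. □

We call $G$ the *discrepancy function* of $g$. If the optimality equation has a bounded solution $v$, uniqueness gives $G=\Gamma v$.

In general, the zeros of $G$ can be found from the discounted problems. Let $V_\beta$ be the bounded u.s.c. solution of $V_\beta=\max_a(g+\beta QV_\beta)$. Put
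$$G_\beta=V_\beta-g-\beta QV_\beta\ge0,\qquad \delta(\beta)=\max_x(1-\beta)V_\beta(x).$$

**Theorem 3.2.** Under Condition E, $0\le\delta(\beta)\to0$ as $\beta\uparrow1$. If $\beta_n\uparrow1$ and $\sum\delta(\beta_n)<\infty$, then for a.e. $x$ and all $a\in A(x)$,
$$\liminf_nG_{\beta_n}(x,a)\le G(x,a)\le\limsup_nG_{\beta_n}(x,a),$$
and $G(x,a)=0$ if and only if $G_{\beta_n}(x,a)\to0$.

**Proof.** For $h\in\mathcal H_\kappa$, summation along a trajectory gives $V_\beta\le\kappa/(1-\beta)+2\|h\|$. Also,
$$0\le\langle G_\beta,\mu\rangle=\ell(\mu)+\langle(1-\beta)V_\beta,\mu_S\rangle\le\ell(\mu)+\delta(\beta). \tag{3.4}$$
Taking $\mu=\mu^*$ proves the first assertion. It also shows that the non-negative functions $\delta(\beta_n)-(1-\beta_n)V_{\beta_n}$ have summable $\nu^*$-integrals. So $u_n=V_{\beta_n}$ satisfies (a) and (b) of Lemma 3.1.

Let $\underline F$ and $\overline F$ be the lower and upper limits of $G_{\beta_n}$. Since $\beta\,\Gamma V_\beta=G_\beta-(1-\beta)(V_\beta-g)$, Lemma 3.1 gives $\ell(\mu)\le\langle\overline F,\mu\rangle$. By (3.4), $\langle\underline F,\mu\rangle\le\ell(\mu)$, and $\overline F=0$ $\mu$-a.e. whenever $\ell(\mu)=0$. Lemma 3.3 and (S2) now give $\underline F\le G\le\overline F$.

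Given $f\in\Pi_S$, the policy that uses $f$ where $G(x,f(x))=0$, and $\Phi^*$ elsewhere, has zero loss. Hence $\{G=0<\overline F\}$ is $\mu_f$-null, and (S2) finishes the proof. □

## 4 Characterization Of Constrained Optimal Pairs

Call $\Phi\in\Pi_{RS}$ *$\gamma$-optimal* if $(\gamma,\Phi)$ is a constrained optimal pair. Equivalently, $\mu_\Phi$ solves (P). In that case $(\nu,\Phi)$ is a constrained optimal pair for every $\nu\ll\gamma$. Such policies exist by Lemma 1.1(i).

**Theorem 4.1.** Assume Condition E and the Slater condition. Let $\lambda^*$ be as in Lemma 1.1(iii), and let $G$ be the discrepancy function of $r(\cdot|\lambda^*)-L^*$. Then, for every $\Phi\in\Pi_{RS}$,
$$L^*-J(\gamma,\Phi)=\langle G,\mu_\Phi\rangle+\sum_{l=1}^k\lambda_l^*\big(\alpha_l-I_l(\gamma,\Phi)\big).$$
Thus $\Phi$ is $\gamma$-optimal if and only if:

(i). $\Phi(\{a:G(x,a)=0\}|x)=1$ a.e.;

(ii). $I_l(\gamma,\Phi)\le\alpha_l$ for all $l$, with equality whenever $\lambda^*_l>0$.

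**Proof.** The identity is (3.3). For a feasible policy, every term on its right side is non-negative. □

Without the Slater condition there may be no multiplier. To cover this case we describe all closed faces of $O(K)$, whether exposed or not. A face $\mathcal F$ has the following property: if $\mu\in\mathcal F$, $\mu'\in O(K)$ and $c\mu'\le\mu$ for some $c>0$, then $\mu'\in\mathcal F$. Under Condition E, absolute continuity is enough for closed faces.

**Lemma 4.1.** Let $\mathcal F$ be a closed face of $O(K)$. If $\mu\in\mathcal F$, $\mu'\in O(K)$ and $\mu'\ll\mu$, then $\mu'\in\mathcal F$.

**Proof.** Assume $\mathcal F\ne O(K)$. Write $O(K)\setminus\mathcal F$ as a union of compact convex sets $C_1,C_2,\dots$, each listed infinitely often. By the face property, $C_j$ is disjoint from the weak* closed convex set of signed measures $\eta\le2^j\mu$. Strict separation gives $0\le w_j\in C(K)$ with $\langle w_j,\mu\rangle\le2^{-j}$ and $\langle w_j,\cdot\rangle\ge1$ on $C_j$. Thus $w=\sum w_j$ satisfies
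$$\langle w,\mu\rangle\le1,\qquad\langle w,\cdot\rangle=\infty\ \text{ on }O(K)\setminus\mathcal F. \tag{4.1}$$

Write $\mu=\nu\otimes\Phi$. We construct a Lyapunov function by the iteration used in the proof of Hopf's maximal ergodic lemma [12]. Put $H_0=0$ and $H_{i+1}=(w_\Phi-2+P_\Phi H_i)^+$. These functions are $\nu$-integrable and increase to a function $H$ with
$$w_\Phi+P_\Phi H\le H+2. \tag{4.2}$$
Integrating $H_{i+1}\le w_\Phi-2\cdot1_{\{H_{i+1}>0\}}+P_\Phi H_i$ gives $\nu(H_{i+1}>0)\le1/2$. So $\{H<\infty\}$ has positive measure. It is absorbing by (4.2), and hence has full measure. It follows that $w+QH<\infty$ $\mu$-a.e., and therefore $\mu'$-a.e.

Write $\mu'=\mu_{\Phi'}$. For $n\ge2$, let $\Phi_n$ draw $a$ from $\Phi'$, keep it if $(w+QH)(x,a)\le H(x)+n$, and otherwise draw again from $\Phi$. Then $w_{\Phi_n}+P_{\Phi_n}H\le H+n$. Iteration gives $R_\theta^{\Phi_n}w\le n+(1-\theta)H$ where $H$ is finite. Applying (2.1) to truncations of $w$ yields $\langle w,\mu_{\Phi_n}\rangle\le n$. Thus $\mu_{\Phi_n}\in\mathcal F$ by (4.1).

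Let $0\le u\in C(K)$ and $b<\langle u,\mu'\rangle$. Fix $\theta$ with $\gamma(R^{\Phi'}_\theta u>b)>1-\epsilon$. The processes under $\Phi_n$ and $\Phi'$ can be coupled to agree until the first rejected action. From a.e. initial state, the time of this rejection tends to infinity almost surely. So $R_\theta^{\Phi_n}u\to R_\theta^{\Phi'}u$ a.e., and (2.2) gives, for large $n$,
$$\langle u,\mu_{\Phi_n}\rangle=\langle R_\theta^{\Phi_n}u,\nu_{\Phi_n}\rangle\ge\epsilon b .$$
Hence any weak limit point of $\mu_{\Phi_n}$ dominates $\epsilon\mu'$. Such a limit point lies in $\mathcal F$, so $\mu'\in\mathcal F$. □

**Theorem 4.2.** Under Condition E, for every non-empty closed face $\mathcal F$ of $O(K)$ there is a Borel set $K_0\subset K$, with non-empty compact sections $K_0(x)$, such that
$$\mathcal F=\{\mu\in O(K):\mu(K_0)=1\}.$$

**Proof.** The face $\mathcal F$ is closed under countable convex combinations. As in Theorem 3.1, choose $\mu_\Phi\in\mathcal F$ maximizing $\gamma\{x:\Phi(Y|x)>0\}$ over $\mathcal F$, for every basic open set $Y$ at once. Put $K_0(x)=\operatorname{supp}\Phi(\cdot|x)$. For $\mu\in\mathcal F$, comparison with $(\mu+\mu_\Phi)/2$ shows that $\mu(K_0)=1$.

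Conversely, let $\mu_\Psi(K_0)=1$. Call a Borel set $D\subset S$ *good* if $\gamma|_D\otimes\Psi$ is absolutely continuous with respect to some member of $\mathcal F$. Countable unions of good sets are good, so there is a good set $D$ of maximal measure.

If $\gamma(D)<1$, apply Lemma 2.3 with $\Phi_0=\Phi$ and $B_0=\{x\notin D:\Psi(K_0(x)|x)=1\}$. We have $\mu_{\Phi_n}\ll\mu_\Phi$, so $\mu_{\Phi_n}\in\mathcal F$ by Lemma 4.1. Hence $\mu'\in\mathcal F$. Since $0\ne\zeta\le\mu'_S\ll\gamma$, the set $B\cap\{d\zeta/d\gamma>0\}$ is good, has positive measure and is disjoint from $D$. This contradicts maximality.

So $\gamma(D)=1$, and Lemma 4.1 gives $\mu_\Psi\in\mathcal F$. □

**Corollary 4.1.** Under Condition E, the extreme points of $O(K)$ are exactly the measures $\mu_f$, $f\in\Pi_S$. If $k=0$, any policy obtained by measurably combining two $\gamma$-optimal policies state by state is $\gamma$-optimal.

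**Proof.** Each $\mu_f$ is extreme because $\nu_f$ is unique. For an extreme point $\mu$, apply Theorem 4.2 to $\{\mu\}$ and select $f$ from $K_0$ by (S2). Then $\mu=\mu_f$. For the second assertion, apply Theorem 4.2 to the face of maximizers. □

The second assertion extends Ortner's theorem [16, Theorem 1.1] to these models.

**Theorem 4.3.** Assume Condition E, but not the Slater condition. There are a Borel set $K_0\subset K$ with non-empty compact sections and a set $\mathcal I\subset\{1,\dots,k\}$ such that $\Phi\in\Pi_{RS}$ is $\gamma$-optimal if and only if:

(i). $\Phi(K_0(x)|x)=1$ a.e.;

(ii). $I_l(\gamma,\Phi)\le\alpha_l$ for all $l$, with equality for $l\in\mathcal I$.

**Proof.** Put $\Lambda\mu=(\langle r,\mu\rangle,\langle c_1,\mu\rangle,\dots,\langle c_k,\mu\rangle)$. Let $Z$ be the image under $\Lambda$ of the solution set of (P), and let $z$ be a relative interior point of $Z$. Let $\mathcal I$ index the constraints that are active at $z$. They are active throughout $Z$.

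Let $\mathcal G$ be the face of $\Lambda O(K)$ that has $z$ in its relative interior. It is closed and contains $Z$ [17, Section 18]. Apply Theorem 4.2 to the closed face $O(K)\cap\Lambda^{-1}\mathcal G$. This gives $K_0$ and the necessity of (i) and (ii).

Conversely, let (i) and (ii) hold, and put $z'=\Lambda\mu_\Phi\in\mathcal G$. For small $t>0$, the point $z+t(z-z')$ lies in $\mathcal G$ and satisfies all the constraints. Its first coordinate is therefore at most $L^*$, which gives $\langle r,\mu_\Phi\rangle\ge L^*$. □

## 5 Two Examples

The first example shows that Condition E does not provide an optimality equation.

**Example 5.1.** Let $S=\mathbb R/\mathbb Z$ with Lebesgue measure $\gamma$, and let $K=S\times A$. Fix an irrational $\omega$ and an integer $N\ge2$. The motion is
$$X_{t+1}=X_t+\eta_t/N+\xi_t\omega .$$
Here $\eta_t\in\{0,\dots,N-1\}$ has a law $p(\cdot|X_t,\Delta_t)$ continuous on $K$, and the $\xi_t$ are exogenous i.i.d. integers. Assume one of the following:

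(a). $\xi_t\equiv1$ and $p>0$, which is a finite system in a quasi-periodic environment;

(b). $\xi_t$ takes every integer value with positive probability, and $p$ is arbitrary.

There are uncountably many disjoint countable absorbing sets. So no policy is irreducible, and none satisfies Doeblin's inequality for any finite measure.

*Condition E holds.* Put $\sigma_j=Ee^{2\pi ijN\omega\xi_0}$, which differs from 1 for $j\ne0$. Let $M$ be the set of probabilities whose image under $x\mapsto Nx$ is $\gamma$. Comparing Fourier coefficients shows that $\mu_S\in M$ for every $\mu\in O(K)$.

Members of $M$ are bounded by $N\gamma$, so $M$ is convex and weakly compact in $L^1(\gamma)$. Each $P_\Phi$ maps $M$ into itself and is affine and weakly continuous there. The Markov–Kakutani theorem gives E2.

In case (a), $\mu_S\ge N(\min p)\gamma$. In case (b), the null sets of $\mu_S\ll\gamma$ are invariant under the ergodic rotation by $\omega$. So E1 holds in both cases.

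*The dual is not attained.* Take $k=0$. Choose positive integers $j_n$ with $j_{n+1}\ge3j_n$ and $|1-\sigma_{j_n}|\le2^{-n}$, and put
$$\phi(x)=\sum_n|1-\sigma_{j_n}|\cos(2\pi j_nNx).$$
For any $r_0\in C(K)$, the rewards $r_0+s\phi$, $s\in\mathbb R$, have the same value and a common optimal measure $\mu^*=\nu^*\otimes\Phi^*$. We claim that (P*) has an optimal solution for at most one $s$.

The functions $\phi_T=\sum_{t<T}P^t_\Phi\phi$ do not depend on $\Phi$, and
$$\|\phi_T\|^2_{L^2(\gamma)}=\tfrac12\sum_n|1-\sigma_{j_n}^T|^2 .$$
This is unbounded in $T$, because the Cesàro means in $T$ of each term of the sum have lower limit at least 1.

Optimal solutions $h,h'$ for $s\ne s'$ would have zero slack $\mu^*$-a.e. Then $(s-s')\phi=v-P_{\Phi^*}v$ a.e., with $v=h-h'$. This would make $\phi_T$ bounded, proving the claim.

In case (a), the claim remains true when $h$ is any finite Borel function. Write $\bar h$ for the $\nu^*$-conditional mean of $h$ given $Nx$, which is a finite sum. Stationarity gives $\overline{P_{\Phi^*}h}(x)=\bar h(x+\omega)$. By Birkhoff's theorem, a measurable coboundary that is bounded below has integral zero. So the slack again vanishes $\mu^*$-a.e., and $(s-s')\phi=\bar v-\bar v(\cdot+\omega)$. The $\phi_T$ are then bounded in measure. They are lacunary series, so their $L^4$ and $L^2$ norms are comparable [20, Chapter V]. The Paley–Zygmund inequality makes them bounded in $L^2$, a contradiction.

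The second example shows that E2 cannot be omitted, even with two actions.

**Example 5.2.** Let $S=\{0,1\}^{\mathbb N}$, with zero sequence $0$ and unit sequences $e_j$, $j\ge1$. Put $b_j=8^{-j}$ and $d_j=4^{-j}$.

Action 0 is admissible everywhere and changes at most one coordinate. Coordinate $j$ is flipped with probability $b_j$ if $x_j=0$, and with probability $d_j$ if $x_j=1$.

Action 1 is admissible on the closed set $\Sigma=\{0,e_1,e_2,\dots\}$. It makes the same flips. In addition, from $e_j$ it jumps to $e_{j+1}$ and to $0$ with probability $1/4$ each. Under either action, the remaining probability is that of staying put.

The law of motion is weakly continuous. Take $k=0$ and the continuous reward
$$r(x)=\sum_j2^j\big(d_jx_j-b_j(1-x_j)\big).$$

*E1 holds.* The countable set $S_0$ of finitely supported sequences and its complement are both absorbing. On the complement only action 0 is admissible. An invariant probability there would give $\{x_j=1\}$ the summable masses $b_j/(b_j+d_j)$, which is impossible. Every stationary policy is irreducible on $S_0$. So E1 holds, with any $\gamma$ equivalent to counting measure on $S_0$.

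*The optimal measures.* For $\mu\in O(K)$, put $p_j=\mu_S(x_j=1)$, $q_j=\mu(\{(e_j,1)\})$ and $q_0=0$. Balance for coordinate $j$ reads
$$b_j(1-p_j)+q_{j-1}/4=d_jp_j+q_j/2 .$$
Multiplying by $2^j$ and summing gives
$$\langle r,\mu\rangle=-\lim_j2^{j-1}q_j\le0. \tag{5.1}$$

The policy $f_0\equiv0$ is positive recurrent on $S_0$, with a product invariant measure. So is the policy $f_n$ that uses action 1 exactly at $0,e_1,\dots,e_n$, since it changes only finitely many transition probabilities. By (5.1), these policies are optimal. Hence $\mu^*=\sum_{n\ge0}2^{-n-1}\mu_{f_n}$ is optimal. It charges every admissible pair over $S_0$, so every $\mu\in O(K)$ satisfies $\mu\ll\mu^*$.

*A measure that is not optimal.* Let $f_\infty$ use action 1 on all of $\Sigma$, and put $C=\prod_j(1+b_j/d_j)<\infty$. By Kac's formula, applied to the coordinates other than $j$, the mean return time to $\Sigma$ from $e_j$ is at most $C$. The same bound holds from $0$. From each $e_j$ the chain jumps to $0$ with probability at least $1/4$, so $f_\infty$ is positive recurrent.

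The chain observed on $\Sigma$ goes from $e_j$ to $e_{j+1}$ with probability at least $1/4$. It goes from $e_j$ to $e_j$ with probability at least $1/2-Cd_j$, because coordinate $j$ is flipped during the excursion with probability at most $Cd_j$. For $\mu_{f_\infty}$ we therefore have
$$q_{j+1}\ge q_j/4+(1/2-Cd_{j+1})q_{j+1}.$$
It follows that $2^jq_j\ge2q_1\prod_i(1+2Cd_i)^{-1}>0$. By (5.1), $\mu_{f_\infty}$ is not optimal, although $\mu_{f_\infty}\ll\mu^*$.

Thus the closed face of optimal measures is not described by any set $K_0$, and no discrepancy function exists. Theorems 3.1 and 4.2 both fail under E1 alone. We do not know whether, given E1, it is enough to assume E2 for deterministic policies only.
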